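# Randomized Coder Inference for Text and Image Annotations with Differential Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing corrections for annotation errors require either gold-standard labels or a model of how coders err. In this paper, we show that random assignment of coders to texts can replace both. The only substantive assumption is that, on each text, a random coder is more likely to be right than wrong. Two annotations per text then yield confidence intervals that are valid in finite samples, for arbitrary text-dependent errors and an arbitrary machine learning model, and that can be made to shrink to zero at every distribution. No fixed panel of distinct coders has this property, however large it is. Our main result is the efficiency bound for such intervals, with its exact constant and without a margin condition, together with a procedure that attains it. We also show that the bound rises in discrete steps as the machine learning model converges more slowly, and we compute every step. Finally, when errors happen to be non-differential but the texts cannot be classified, four random coders are necessary and sufficient for valid intervals of parametric length.

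## 1 Introduction

Many quantities in the social sciences are averages of a concept that must be read from texts or images. Prediction-powered inference and design-based supervised learning give valid inference for them with any machine learning model, provided that some labels are error-free (Angelopoulos et al., 2023; Egami et al., 2023). Human coders, however, often disagree. Nakamura (2025) dispenses with error-free labels by assuming that errors are *non-differential*, so that the text affects a coder only through the true label. Egami and Shin (2026) allow error rates to depend on observed features such as embeddings. Both guarantees require a correct error model and sufficiently fast estimation of nuisance functions. They can fail when some texts are hard for reasons that the model misses.

In this paper, we introduce *Randomized Coder Inference* (RCI), whose validity needs neither requirement. We keep two assumptions of Nakamura (2025): the label is a function of the text, and coders see only the text. We add one feature of the design, namely that the coders of each text are drawn at random from a pool. The annotations are then independent and identically distributed given the text. As a result, they can certify how often a classifier is wrong, although no true label is ever observed.

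We then determine the best precision available under this standard of validity. Suppose that $J$ coders read a text on which their error rate is $e$, and let $\chi=(1-2e)^2/\{4e(1-e)\}$. In the regular case, that text contributes the variance
$$\frac{1}{(1+\chi)^J-1-J\chi}.$$
When many texts are ambiguous, the average of this quantity is infinite and the parametric rate is unattainable. Our bound remains exact in that case.

Section 2 gives a motivating example. Section 3 develops the method and the efficiency bound, and Section 4 extends them to inaccurate machine learning models. Section 5 evaluates the bounds for the example, and Section 6 concludes.

**Related Literature.** Latent class methods for noisy annotations go back to Dawid and Skene (1979). Without an error model, Lin et al. (2026) obtain minimax rates and valid intervals for the share of items whose success probability exceeds one half, using polynomial brackets of the threshold. They do not use item features, so their worst-case error vanishes only as the number of annotations per item grows. Here that number is fixed and the text supplies the missing information.

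The closest idea is due to Johnson et al. (2024), who use a product of two residuals to bound the error of a predicted probability. Ahdritz et al. (2024) extend this to more labels. Our two-coder statistic is a product of this kind, and Theorem 1(b) is a short step from their work. Ji, Lei and Spector (2023) use duality to obtain partial identification bounds that stay valid under a wrong working model, and we follow the same principle.

Our lower bounds use the resampling argument of Barber (2020), in the spirit of Robins and Ritov (1997). The comparison of a modulus of continuity with a bias-variance trade-off follows Donoho (1994) and Armstrong and Kolesár (2018). Section 4 uses the structure-agnostic neighborhoods of Balakrishnan, Kennedy and Wasserman (2023) and a form of higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018). It is known that four draws determine a two-component mixture among all mixtures (see Vandermeulen and Scott, 2019). We give the counterpart for inference with estimated, text-dependent components.

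**Contribution of this paper.** First, we find the exact limit of what any fixed panel can achieve and show that random assignment removes it (Theorem 1). Second, we derive and attain the exact efficiency bound under random assignment (Theorem 2). Third, we determine how additional coders substitute for the accuracy of the machine learning model (Theorems 3 and 4).

## 2 Motivating Example: Disagreement about the Tone of Congressional Speeches

Nakamura (2025) reanalyzes the study of immigration speeches by Card et al. (2022). At least two coders annotated each of 3,643 segments, and Krippendorff's reliability coefficient was about 0.5. Consider a stylized version with a balanced binary label and the same two coders throughout.

One account of this reliability is that each coder errs with probability 0.146 on every text. A second account is that each coder knows the answer on 70.7% of the texts and guesses on the rest, with the two sets of guessed texts overlapping as if at random. In the second account both coders guess on 8.6% of the texts, whose labels could then be anything. If guessing depends on features of the text that we cannot learn, the two accounts generate indistinguishable data.

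Random assignment changes this. A text that is a coin flip for the first random coder is also a coin flip for the second. Such texts raise the agreement between coders above what their agreement with a classifier would predict, and so they can be detected.

## 3 The Proposed Methodology with Randomly Assigned Coders

### 3.1 Assumptions, quantity of interest, and the role of the design

Each unit has $X=(T,Y,Z)$, consisting of a predictor, a text and covariates, with values in a standard Borel space. Its label $L\in\{0,1\}$ is never observed. We sample $m+N$ units independently. For $m$ of them we also observe annotations $A_1,\dots,A_J\in\{-1,1\}$, where $A_j=1$ is a vote for $L=1$. The target is
$$\Psi=\mathbb E[HL],$$
where $H=h(X)$ is a known weight with $|H|\le1$ and $\mathbb E|H|>0$.

The choice $H=1$ gives a prevalence, and it can be applied within cells of $(T,Z)$. With a known propensity score $\pi_t$, a multiple of $1\{T=t\}/\pi_t(Z)$ gives the covariate-adjusted outcome mean. A label with several categories can be analyzed one category at a time.

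**Assumption 1 (Coding Rule).** $L=g(Y)$ for a measurable function $g$.

**Assumption 2 (Blind and Separate Coding).** Given $X$, the annotations are independent and $\mathbb E[A_j\mid X]=\mu_j(Y)$.

**Assumption 3 (Accuracy).** $(2L-1)\mu_j(Y)>0$ almost surely for every $j$.

**Assumption 4 (Random Assignment).** $\mu_1=\dots=\mu_J=\mu$.

Let $\mathcal P_{\rm fix}$ be the set of distributions satisfying Assumptions 1–3, and let $\mathcal P_{\rm ran}$ be the subset satisfying Assumption 4. The law of $X$ is unrestricted. The error rate $(1-|\mu_j(Y)|)/2$ may depend on the text in any way, so coders may be dependent given $L$ and an embedding.

Assumptions 2 and 4 hold by design if blind coders are drawn with replacement from a pool, afresh for each text. Then $\mu(Y)$ is the pool's average answer, and Assumption 3 says that the pool's majority is right. Individual coders may be biased. The same applies to independent queries of randomly chosen LLMs or prompts, whatever training data they share. If Assumption 3 fails on a fraction $\epsilon$ of texts, it suffices to move each limit of our intervals outward by $\epsilon$.

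Fix $\alpha\in(0,1/2)$. Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution $\Phi$, and write $z=z_\alpha$.

**Definition 1 (Validity and Length).** An interval $[\hat\Psi^-,\hat\Psi^+]$ is *valid* on $\mathcal P$ if $P(\hat\Psi^+<\Psi)\le\alpha$ and $P(\hat\Psi^->\Psi)\le\alpha$ for every $P\in\mathcal P$. Its *length* at $P$ is
$$\ell_P=\operatorname{median}_P(\hat\Psi^+)-\operatorname{median}_P(\hat\Psi^-).$$

We call $P$ *diffuse* if $Y$ has no atoms. This idealizes a corpus without exact duplicates and is used only for lower bounds.

**Theorem 1 (Fixed and Random Coders).**

*(a) For all $J,m,N$, every interval valid on $\mathcal P_{\rm fix}$ satisfies*
$$\ell_P\ \ge\ \mathbb E\Big[|H|\prod_{j=1}^J(1-|\mu_j(Y)|)\Big]$$
*at every diffuse $P\in\mathcal P_{\rm fix}$. There are valid intervals whose length converges to the right-hand side as $m\to\infty$, at every $P\in\mathcal P_{\rm fix}$.*

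*(b) If $J\ge2$, there are intervals valid on $\mathcal P_{\rm ran}$ with $\ell_P\to0$ at every $P\in\mathcal P_{\rm ran}$.*

See Appendix S2 for the proof. Part (a) applies even when the errors are in fact non-differential and the researcher has a perfect classifier. A fixed panel of fallible coders cannot verify either fact. The obstacle persists if all error rates are assumed to be bounded away from one half (Remark S1). The two designs coincide when $J=1$, so two annotations are necessary in part (b).

### 3.2 Estimation and inference

From now on Assumptions 1–4 hold. A *working model* is any function $a(Y)\in(-1,1)$ meant to predict $\mu(Y)$, such as a neural network fitted on a pilot sample. We condition on the data used to fit it. Let $\hat g=1\{a>0\}$ and $D=H(1-2\hat g)$, and write $D_\pm=\max(\pm D,0)$. Then
$$HL=H\hat g+D\,1\{L\ne\hat g\}.\tag{1}$$

We need an observable upper bound for the last indicator. With two coders, $(1-A_1/a)(1-A_2/a)$ has conditional mean $(1-\mu/a)^2$. This mean is at least one when the classifier is wrong, and it is zero when $a=\mu$. For general $J$ and $2\le 2k\le J$, define
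$$\chi(a)=\frac{a^2}{1-a^2},\qquad U_j=\frac{a(a-A_j)}{1-a^2},\qquad R_k(x)=\sum_{i=2k}^J\binom Ji x^i,$$
and for $t\ge0$ let
$$B_k(a,t)=\frac{1}{R_k(\chi(a)+t)}\sum_{S\subseteq\{1,\dots,J\},\ |S|\ge2k}\ \prod_{j\in S}(U_j+t).$$
Set $B_k=1$ when $a=0$. Here $1+U_j$ is the likelihood ratio of a guessing coder against the working model. We abbreviate $R(x)=R_1(x)=(1+x)^J-1-Jx$.

**Lemma 1 (Error Certificate).** *We have $\mathbb E[B_k(a,t)\mid X]\ge1\{L\ne\hat g\}$. For $a\neq0$, the conditional mean equals $R_k(u+t)/R_k(\chi(a)+t)$, where $u=a(a-\mu)/(1-a^2)$.*

*Proof.* The $U_j$ are independent with mean $u$, which gives the formula. Since $1+u=(1-a\mu)/(1-a^2)$, we have $u>-1$. For $x\ge-1$, Taylor's theorem gives $R_k(x)=\binom J{2k}(1+x')^{J-2k}x^{2k}\ge0$ for some $x'$ between $0$ and $x$. If $L\ne\hat g$, then $a\mu\le0$ and $u\ge\chi(a)$. Finally, $R_k$ increases on $[0,\infty)$. ∎

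A larger $t$ trades variance for conservative bias, which is useful on ambiguous texts. To choose it, define
$$\varphi_\lambda(d,a)=\sup_{v\ge0}\Big\{\frac{dv}{1+v}-\lambda v^2R(\chi(a))\Big\}.$$
For $a\ne0$, the maximizer solves
$$2\lambda v(1+v)^2R(\chi(a))=d.\tag{2}$$
Let $K=\max\{4/\alpha,\min(\log m,\sqrt{N/m})\}$. The RCI procedure carries out the following steps for each sign.

1. Clip the working model so that $|a|\le1-c$, for a fixed $c>0$.
2. Let $\hat\lambda^\pm$ be the smallest minimizer over $\lambda\ge m^{1/3}$ of $\lambda z^2/m$ plus the average of $\varphi_\lambda(D_\pm,a)$ over the unannotated units.
3. For each annotated unit, solve (2) with $\lambda=\hat\lambda^\pm$ and $d=D_\pm$, and set $\xi^\pm=D_\pm B_1(a,v\chi(a))$. Let $M^\pm$ be the supremum of $|\xi^\pm|$ over all possible weights, predictions and annotations.
4. Let $\bar\xi^\pm$ and $\hat s^\pm$ be the mean and root mean square of these values. With $\overline{H\hat g}$ the average over the unannotated units, report
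$$\hat\Psi^\pm=\overline{H\hat g}\pm\Big\{\bar\xi^\pm+\frac{z_{\alpha-3/K}\,\hat s^\pm}{\sqrt m}+\frac{2K^{3/2}M^\pm}{m}+\sqrt{\frac KN}\Big\}.\tag{3}$$

The last two terms make the normal approximation valid in finite samples, as in Austern and Mackey (2022). Their constants are not optimized, and any confidence bound for bounded means can be substituted without losing validity.

To state the efficiency bound, let $D^*=H(1-2L)$ and define
$$\omega_m^\pm=\sup\Big\{\mathbb E\Big[\frac{D^*_\pm\,v(X)}{1+v(X)}\Big]:\ v\ge0,\ \ m\,\mathbb E\big[v(X)^2R(\chi(\mu))\big]\le z^2\Big\},\qquad\omega_m=\omega_m^++\omega_m^-.$$
Here $v/(1+v)$ is the share of texts of a given kind that could be coin flips carrying the opposite label. The constraint says that $m$ annotated texts are too few to rule this out.

**Theorem 2 (Efficiency Bound).** *Let $J\ge2$.*

*(a) The RCI interval is valid on $\mathcal P_{\rm ran}$ for all $m,N\ge1$ and every working model.*

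*(b) Let $P\in\mathcal P_{\rm ran}$ be diffuse with $|\mu|\le1-c$. Every sequence of intervals valid on $\mathcal P_{\rm ran}$, with any number of unannotated units, satisfies $\liminf_{m}\ell_P/\omega_m\ge1$.*

*(c) At such a $P$, if $N/m\to\infty$ and $\|a-\mu\|_{L^4(P)}=o(m^{-1/4})$, the RCI interval satisfies $\ell_P/\omega_m\to1$.*

Appendix S3 contains the proof. The convergence rate of the working model affects only the length of the interval. If the learner converges at a polynomial rate faster than the fourth root, a pilot of $m/\log m$ texts is enough for (c). The lower bound also covers procedures that exploit blind coding through a surrogacy score, so this score brings no further first-order gain under our standard of validity.

**Corollary 1 (Form of the Bound).** *Let $P$ be as in Theorem 2(b).*

*(a) If $V^\pm=\mathbb E[(D^*_\pm)^2/R(\chi(\mu))]$ are finite, then $\sqrt m\,\omega_m\to z(\sqrt{V^+}+\sqrt{V^-})$.*

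*(b) If $|H|=1$ and $P(|\mu|\le x)\asymp x^\gamma$ as $x\to0$, then $\omega_m$ has order $m^{-\gamma/(\gamma+4)}$ for $0<\gamma<4$, order $\sqrt{\log m/m}$ for $\gamma=4$, and order $m^{-1/2}$ for $\gamma>4$.*

For example, if $\mu(Y)$ has a continuous positive density at zero, the optimal length has order $m^{-1/5}$ even with a perfect working model. A codebook that removes ambiguous cases can therefore improve the rate of convergence itself.

## 4 Extension: The Proposed Methodology with Inaccurate Working Models

The fourth-root rate may be out of reach for texts. We now ask how many coders are needed to compensate. Fix a diffuse law of $X$. For a set $\mathcal N\subseteq\mathcal P_{\rm ran}$ of distributions with this law, let
$$\ell^*(\mathcal N)=\inf\ \sup_{P\in\mathcal N}\ell_P,$$
where the infimum is over intervals valid on all of $\mathcal P_{\rm ran}$. We use the convention $0^0=1$.

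### 4.1 Slowly converging working models

**Theorem 3 (Efficiency Bound at Slower Rates).** *Let $c\le|a|\le1-c$ and $\mathcal N_m=\{P:\|\mu-a\|_\infty\le\delta_m\}$. Suppose that $N/m\to\infty$ and that, for an integer $k$ with $2\le2k\le J$,*
$$\sqrt m\,\delta_m^{2k}\to0,\qquad\sqrt m\,\delta_m^{2k-2}\to\infty.$$
*Then*
$$\sqrt m\,\ell^*(\mathcal N_m)\to z\Big(\sqrt{V_k^+}+\sqrt{V_k^-}\Big),\qquad V_k^\pm=\mathbb E\Big[\frac{D_\pm^2}{R_k(\chi(a))}\Big].$$
*The interval (3) with $\xi^\pm=D_\pm B_k(a,0)$ attains the limit, and it needs only $\|\mu-a\|_{L^{2k}}\le\delta_m$.*

The proof appears in Appendix S4. For $\delta_m=m^{-b}$, the bound is constant on each of the ranges $b>1/4$, $1/8<b<1/4$, $1/12<b<1/8$, and so on. Each step to a slower range deletes two more terms from the binomial expansion of $(1+\chi)^J$.

### 4.2 Working models that cannot classify the texts

A working model may predict how reliably a text would be coded under each label without predicting the label. We therefore let it output a list $a_1(Y)<\dots<a_r(Y)$ of candidates for $\mu(Y)$. Assume that the candidates and the numbers $-1,0,1$ are at least $c$ apart from one another.

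**Theorem 4 (Number of Coders).** *Let $k=\lfloor J/(2r)\rfloor$ and $\mathcal N(\delta)=\{P:\min_l|\mu-a_l|\le\delta\text{ a.s.}\}$. For all large $m$, all $N$ and all $0\le\delta\le c/4$,*
$$\ell^*(\mathcal N(\delta))\asymp m^{-1/2}+\delta^{2k},$$
*with constants free of $m,N,\delta$. A single valid interval satisfies $\ell_P\le C\{m^{-1/2}+\mathbb E\min_l|\mu-a_l|^{2k}\}$ at every $P\in\mathcal P_{\rm ran}$.*

The proof is in Appendix S5. Non-differential errors correspond to $r=2$ with constant candidates. Errors that are non-differential given an embedding correspond to $r=2$ with candidates that depend on the embedding. In either case, four random coders and error rates learned at rate $m^{-1/4}$ give length $O(m^{-1/2})$ for every coding rule $g$. The interval stays valid if the error model is false.

With three coders, the worst-case length over coding rules does not vanish, even when the two error rates are known. Similarly, for $r=1$, a third coder improves the constant but not the rate.

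## 5 Numerical Illustration

Return to the stylized example, with $H=1$, $\mu^2=1/2$, $m=3{,}643$ and $\alpha=0.025$. By Theorem 1, a fixed pair of coders gives length at least 0.086 at every sample size. Under random assignment $\chi=1$, and Theorem 3 gives the first-order lengths below. They are evaluations of the formula, and they omit the lower-order terms in (3).

| Rate $m^{-b}$ of the working model | $J=2$ | $J=3$ | $J=4$ | $J=5$ | $J=6$ |
|---|---|---|---|---|---|
| $b>1/4$ | 0.046 | 0.023 | 0.014 | 0.009 | 0.006 |
| $1/8<b<1/4$ | – | – | 0.046 | 0.019 | 0.010 |
| $1/12<b<1/8$ | – | – | – | – | 0.046 |

A dash means that length of order $m^{-1/2}$ is impossible, by Theorem 4.

## 6 Conclusion

Random assignment of coders permits valid inference without gold-standard labels, a model of coder errors, or conditions on the machine learning model. We have determined the precision of such inference and the number of coders that it requires.

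Several limitations remain. The annotations cannot show that the pool's majority captures the intended concept. Our exact constants concern a fixed number of coders and a corpus much larger than its annotated part, and Theorem 4 gives rates only. We have not treated estimated propensity scores or designs that request more coders for texts that look difficult.

# Appendix

Constants $C$ depend only on $J,c,\alpha$, and $C_\epsilon$ may also depend on $\epsilon$. We write $\mathbb E_\mu$ for expectation over independent annotations with common mean $\mu$. Arguments given for the upper limit apply to the lower limit after replacing $H$ by $-H$.

## S1 Auxiliary Results

A *latent law* $Q$ is a joint law of $(X,L^*,\mu_1^*,\dots,\mu_J^*)$ with $Y$ atomless and $(2L^*-1)\mu_j^*\ge0$. Given these variables, the annotations are independent with means $\mu_j^*$. Under random assignment we require the $\mu_j^*$ to equal a common $\mu^*$. The starred variables are unobserved and need not be functions of $Y$. Put $\Psi(Q)=\mathbb E_Q[HL^*]$.

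**Lemma S1.** *A valid interval satisfies $Q(\hat\Psi^+<\Psi(Q))\le\alpha$ for every latent law of the same design.*

*Proof.* Replacing $\mu_j^*$ by $(1-\eta)\mu_j^*+\eta(2L^*-1)$ preserves $\Psi(Q)$ and changes the law of the data by at most $mJ\eta$ in total variation. We may therefore assume that $(2L^*-1)\mu_j^*>0$.

Draw $n'$ independent copies of $(X,L^*,\mu^*_1,\dots,\mu_J^*)$, and let $P'$ be their empirical law. The texts are distinct almost surely. Under $P'$ the starred variables are thus functions of $Y$, and $P'$ belongs to the model. A sample from $P'$ repeats an index with probability at most $(m+N)^2/n'$. Given no repetition, and averaging over $P'$, it is a sample from $Q$. Hence, for $\eta>0$,
$$Q(\hat\Psi^+<\Psi(Q)-\eta)\le\alpha+\Pr\{\Psi(P')<\Psi(Q)-\eta\}+(m+N)^2/n'.$$
Let $n'\to\infty$ and then $\eta\to0$. ∎

**Lemma S2.** *Let $Q$ be a latent law with $\mu^*=F(Y,\Theta)\ne0$, where $\Theta$ is uniform and independent of $X$. Given finitely many events and $\eta>0$, there is $P\in\mathcal P_{\rm ran}$ with the same law of $X$ and with $\mu(y)$ in the range of $F(y,\cdot)$, under which the probability of each event is within $\eta$ of its probability under $Q$.*

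*Proof.* Partition the text space into $n'$ cells of equal probability. Give each cell an independent uniform variable, and let $P$ have $\mu(y)=F(y,\Theta_{{\rm cell}(y)})$ and $L=1\{\mu>0\}$. The annotated texts in two independent data sets fall in distinct cells with probability at least $1-4m^2/n'$. For any event $E$, the first two moments of the random variable $P(E)$ therefore tend to $Q(E)$ and $Q(E)^2$ as $n'\to\infty$. Thus $P(E)\to Q(E)$ in probability. ∎

**Lemma S3.** *Let $Q_0,Q_1$ be sequences of laws with the same law of $X$. Let $1+\zeta$ be the likelihood ratio of $Q_1$ to $Q_0$ for one annotated unit. Suppose that $\sup|\zeta|\to0$ and $\limsup m\mathbb E_{Q_0}\zeta^2<z^2$. If $Q_1(E_m)\le\alpha$, then $\limsup Q_0(E_m)<1/2$.*

*Proof.* Pass to a subsequence with $m\mathbb E_{Q_0}\zeta^2\to\tau^2$. Under $Q_0$, Lindeberg's theorem gives $\sum\zeta_i\Rightarrow\tau W$ with $W$ standard normal, and $\sum\zeta_i^2\to\tau^2$ in probability. The likelihood ratio $\Lambda$ of the data thus converges in law to $e^{\tau W-\tau^2/2}$. For $\kappa=e^{\tau z-\tau^2/2}$,
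$$Q_0(E_m)\le\kappa\alpha+\mathbb E_{Q_0}(1-\kappa\Lambda)_+\to\Phi(\tau-z)<1/2.\qquad∎$$

To compute likelihood ratios, note that $(1+\mu A_j)/(1+aA_j)=1+(\mu-a)(A_j-a)/(1-a^2)$. Products of the $A_j-a$ over different index sets are orthogonal under $\mathbb E_a$. For any finite signed measure $\nu$, it follows that
$$\mathbb E_a\Big[\Big(\int\prod_j\frac{1+\mu A_j}{1+aA_j}\,d\nu(\mu)\Big)^2\Big]=\sum_{i=0}^J\binom Ji\frac{\{\int(\mu-a)^i\,d\nu\}^2}{(1-a^2)^i}.\tag{S1}$$

**Lemma S4.** *Suppose that, given the unannotated data, the variables $\xi^+$ in (3) are i.i.d. and bounded by $M$, with mean $\mathbb E\xi$ and second moment $s^2$. Then $\hat\Psi^+\ge\mathbb E[H\hat g]+\mathbb E\xi$ with probability at least $1-\alpha$. For every $\epsilon>0$, with probability at least $\Phi(\epsilon)-3/K$,*
$$\hat\Psi^+\le\mathbb E[H\hat g]+\mathbb E\xi+\frac{(z_{\alpha-3/K}+\epsilon)s}{\sqrt m}+\frac{4K^{3/2}M}{m}+2\sqrt{\frac KN}.$$

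*Proof.* We have $\operatorname{Var}(\hat s^2)\le M^2s^2/m$ and $s|\hat s-s|\le|\hat s^2-s^2|$. By Chebyshev's inequality, each of the bounds
$$|\overline{H\hat g}-\mathbb E[H\hat g]|\le\sqrt{K/N},\qquad|\hat s-s|\le M\sqrt{K/m}$$
fails with probability at most $1/K$. Next, for $x\ge0$ and either sign,
$$\Pr\{\pm(\bar\xi-\mathbb E\xi)>xs/\sqrt m+K^{3/2}M/m\}\le\Phi(-x)+1/K.$$
To see this, let $\sigma\le s$ be the standard deviation of $\xi$. If $\sigma\le KM/\sqrt m$, use Chebyshev's inequality. Otherwise, the Berry–Esseen theorem with constant $1/2$ (Shevtsova, 2011) bounds the error of the normal approximation by $\mathbb E|\xi-\mathbb E\xi|^3/(2\sigma^3\sqrt m)\le M/(\sigma\sqrt m)\le1/K$.

Take $x=z_{\alpha-3/K}$ for the first claim and $x=\epsilon$ for the second, and use $z_{\alpha-3/K}\le z_{\alpha/4}\le\sqrt K$. ∎

## S2 Proof of Theorem 1 (Fixed and Random Coders)

**Step 1: Lower bound.** Draw $X$ from $P$. Independently for each $j$, let $\mu_j^*=0$ with probability $1-|\mu_j(Y)|$, and let $\mu_j^*=2L-1$ otherwise. If every $\mu_j^*$ is zero, set $L^*=1\{\pm H>0\}$. Otherwise set $L^*=L$. This defines two latent laws $Q^\pm$, both of which give the data the same law as $P$.

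By Lemma S1 and $\alpha<1/2$, the median of $\hat\Psi^+$ is at least $\Psi(Q^+)$, and the median of $\hat\Psi^-$ is at most $\Psi(Q^-)$. The difference is the stated bound.

**Step 2: Attainment in (a).** There are regression estimators that are $L^2$-consistent for every distribution of a real covariate and a bounded response (Stone, 1977). The text space embeds measurably in $[0,1]$. We may therefore use half of the annotated units to fit $a$ with $\|a-\mu_1\|_2\to0$ in probability. Since $\mu_1\neq0$, the probability that $\hat g\ne L$ tends to zero.

Let $B=\prod_j\{1-(2\hat g-1)A_j\}$. Its conditional mean is $\prod_j(1-|\mu_j|)$ if $\hat g=L$, and is at least one otherwise. Average $H\hat g\pm D_\pm B$ over the other half of the units, and move each limit outward by its Chebyshev radius at level $\alpha$. By (1) the interval is valid. Its limits converge in probability to $\Psi\pm\mathbb E[D^*_\pm\prod_j(1-|\mu_j|)]$, and $D_+^*+D_-^*=|H|$.

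**Step 3: Part (b).** For $l=1,\dots,m$, repeat Step 2 at level $\alpha/\{l(l+1)\}$ with
$$B=(1-f_lA_1)(1-f_lA_2),\qquad f_l=\frac{a}{a^2+1/l}.$$
This statistic is bounded for each $l$, and its conditional mean is $(1-f_l\mu)^2\ge1\{L\ne\hat g\}$. The smallest upper limit and the largest lower limit form a valid interval by the union bound. For fixed $l$, the limits converge in probability to $\Psi\pm\mathbb E[D_\pm^*(1+l\mu^2)^{-2}]$. Hence $0\le\limsup\ell_P\le\mathbb E(1+l\mu^2)^{-2}$ for every $l$, and the right-hand side tends to zero. ∎

**Remark S1.** Suppose that validity is required only when all error rates are at most $\bar e<1/2$, and that the error rates under $P$ lie in $(0,\bar e)$. The $2^J$ product laws with error rates in $\{0,\bar e\}$ form a basis of $\mathbb R^{2^J}$. The conditional law of the annotations under $P$ has positive coordinates in this basis. It is therefore a mixture of these laws and some weight $w(Y)>0$ on the pattern in which all coders are wrong. That pattern is error-free coding of the opposite label. The proof of Lemma S1 applies to the restricted model and gives $\ell_P\ge\mathbb E[|H|w]>0$ for all $m$.

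## S3 Proof of Theorem 2 (Efficiency Bound) and Corollary 1

Part (a) follows from (1), Lemma 1 and Lemma S4. The bounds $M^\pm$ are finite by Lemma S5 below. Since a small multiple of $m^{-1/2}$ is a feasible $v$, we have $m^{-1/2}=O(\omega_m)$.

**Step 1: Lower bound.** Write $\chi=\chi(\mu)$ and $R=R(\chi)\ge\chi^2$. Fix a small $\epsilon>0$ and a feasible $v_0$ whose objective is at least $(1-\epsilon)\omega_m^+$. Put
$$v=(1-\epsilon)\min(v_0,1/\epsilon)\,1\{v_0^2R\le m^{-1/4},\ D^*>0\}.$$
Markov's inequality gives $P(v_0^2R>m^{-1/4})\le z^2m^{-3/4}$, so
$$\mathbb E[D^*v/(1+v)]\ge(1-3\epsilon)\omega_m^+-o(\omega_m).$$
Also $v^2\chi\le v_0\sqrt R/\epsilon\le m^{-1/8}/\epsilon$ wherever $v>0$. Thus $(1+v)|\mu|\le1$ for large $m$.

Define a latent law $Q$ with the same law of $X$ by
$$(\mu^*,L^*)=\begin{cases}(0,\,1-L)&\text{with probability }v/(1+v),\\((1+v)\mu,\,L)&\text{otherwise.}\end{cases}$$
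Then $\Psi(Q)=\Psi+\mathbb E[D^*v/(1+v)]$. Given $X$, the variable $\mu^*-\mu$ has mean zero. For $i\ge2$, its $i$th moment is at most
$$|\mu|^i\frac{v+v^i}{1+v}\le|\mu|^iv\max(1,v)^{i-2}$$
in absolute value. By (S1), the likelihood ratio $1+\zeta$ of $Q$ to $P$ satisfies
$$\mathbb E[\zeta^2\mid X]\le v^2\sum_{i=2}^J\binom Ji\chi^i\max(1,v^2)^{i-2}\le(1+o(1))v^2R$$
uniformly in $X$. The last step is immediate if $v\le1$, and it follows from $v^2\chi\to0$ if $v>1$.

Every annotation pattern has probability at least $(c/2)^J$, so $\sup\zeta^2\le Cm^{-1/4}$. Moreover, $\limsup m\mathbb E\zeta^2\le(1-\epsilon)^2z^2$. By Lemmas S1 and S3, the median of $\hat\Psi^+$ under $P$ is eventually at least $\Psi(Q)$. Adding the bound for the lower limit and letting $\epsilon\to0$ proves (b).

**Step 2: Duality.** If $v$ solves (2) and $w=v/(1+v)$, then
$$\lambda v^2R(\chi(a))=\frac{d^2}{4\lambda(1+v)^4R(\chi(a))}=\frac{dw(1-w)}2,\qquad\varphi_\lambda(d,a)=\frac{dw(1+w)}2.\tag{S2}$$
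Also $\varphi_\lambda(d,0)=d$. We claim that
$$\omega_m^\pm=\inf_{\lambda>0}\{\lambda z^2/m+\mathbb E\varphi_\lambda(D^*_\pm,\mu)\}.\tag{S3}$$
The inequality $\le$ follows from the definition of $\varphi_\lambda$. Both sides vanish if $D^*_\pm=0$ almost surely. Otherwise, let $v_\lambda$ solve (2) with $(d,a)=(D_\pm^*,\mu)$. By (S2) and dominated convergence, $\mathbb E[v_\lambda^2R]$ is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. By monotone convergence, it tends to infinity as $\lambda\to0$. It therefore equals $z^2/m$ for some $\lambda$, and this $v_\lambda$ gives equality in (S3).

**Step 3: Pointwise bounds.**

**Lemma S5.** *Let $d\in[0,1]$, $|a|,|\mu|\le1-c$, $\Delta=\mu-a$ and $\lambda\ge1$. Let $\xi=dB_1(a,v\chi(a))$, with $v$ solving (2). Then $|\xi|\le C\sqrt\lambda$. For each $\epsilon>0$ there is $\lambda_\epsilon$ such that, for $\lambda\ge\lambda_\epsilon$,*
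$$\mathbb E_\mu[\xi+\xi^2/(4\lambda)]\le(1+\epsilon)\varphi_\lambda(d,a)+C_\epsilon\lambda\Delta^4,\tag{S4}$$
$$\varphi_\lambda(d,a)\le(1+\epsilon)\varphi_\lambda(d,\mu)+C_\epsilon\lambda\Delta^4.\tag{S5}$$

*Proof.* The claims about $\xi$ are immediate if $d=0$ or $a=0$. Otherwise write $\chi=\chi(a)$, $R=R(\chi)$, $t=v\chi$ and $\varphi=\varphi_\lambda(d,a)$. By (2), $t^2\le v(1+v)^2R\le1/\lambda$. Since $R(x)/x^2$ is nondecreasing for $x>0$,
$$R(\chi+t)\ge(1+v)^2R,\qquad\mathbb E_aB_1=R(t)/R(\chi+t)\le w^2.$$
The numerator of $B_1$ is $\prod_j(1+t+U_j)-1-\sum_j(t+U_j)$. Under $\mathbb E_a$, the $U_j$ have mean zero and variance $\chi$. The numerator thus has second moment
$$R(t)^2+J\chi\{(1+t)^{J-1}-1\}^2+\sum_{i=2}^J\binom Ji\chi^i(1+t)^{2(J-i)}\le R(t)^2+(1+Ct+Cvt)R,$$
where we used $\chi t^2=vt\chi^2\le vtR$. By (S2) and $(1-w)v=w$,
$$\mathbb E_a[\xi+\xi^2/(4\lambda)]\le dw^2+\frac{d^2w^4}{4\lambda}+\frac{dw(1-w)}2(1+Ct+Cvt)\le(1+C\lambda^{-1/2})\varphi.\tag{S6}$$
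In particular $\mathbb E_a\xi^2\le C\lambda$. Pattern probabilities are bounded below, so $|\xi|\le C\sqrt\lambda$.

We now pass from $\mathbb E_a$ to $\mathbb E_\mu$. The polynomial $R(x)/x^2$ is positive on $[-1,\infty)$, so $\sqrt{R(x)}$ is Lipschitz on bounded subsets of that range. The quantity $u$ in Lemma 1 satisfies $u^2\le C\chi\Delta^2\le C\sqrt R\,\Delta^2$. Therefore $R(t+u)\le(1+\epsilon)R(t)+C_\epsilon\sqrt R\,\Delta^2$. Using (S2),
$$\mathbb E_\mu\xi-(1+\epsilon)\mathbb E_a\xi\le\frac{C_\epsilon d\Delta^2}{(1+v)^2\sqrt R}\le 2C_\epsilon\Delta^2\sqrt{\lambda\varphi}\le\epsilon\varphi+C_\epsilon'\lambda\Delta^4.$$
Comparing pattern probabilities gives $\mathbb E_\mu\xi^2\le(1+C|\Delta|)\mathbb E_a\xi^2$. By (S6) and $\varphi\le1$, this adds at most $C|\Delta|\varphi\le\epsilon\varphi+C_\epsilon\Delta^4$ to the left-hand side of (S4). Combining these bounds with (S6) and rescaling $\epsilon$ proves (S4).

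For (S5), the function $x\mapsto R(\chi(x))^{1/4}$ is Lipschitz on $[-1+c,1-c]$. Hence $R(\chi(\mu))\le(1+\epsilon)R+C_\epsilon\Delta^4$. Let $v'=\min(v,1/\epsilon)/(1+\epsilon)$. When $a=0$, read $v=\infty$, $w=1$ and $v^2R=0$. Then $v'/(1+v')\ge(1-2\epsilon)w$, and inserting $v'$ in the definition of $\varphi_\lambda(d,\mu)$ gives
$$\varphi_\lambda(d,\mu)\ge(1-2\epsilon)dw-\lambda v^2R-C_\epsilon\lambda\Delta^4\ge(1-4\epsilon)\varphi-C_\epsilon\lambda\Delta^4.$$
Rescaling $\epsilon$ completes the proof. ∎

**Step 4: Attainment.** Let $\Gamma^\pm(\lambda)=\lambda z^2/m+\mathbb E\varphi_\lambda(D_\pm,a)$. Since $\varphi_\lambda$ is nonincreasing in $\lambda$ and $m^{-2/3}=o(\omega_m)$, (S3) provides $\lambda_0^\pm\ge m^{1/3}$ with
$$\lambda_0^\pm z^2/m+\mathbb E\varphi_{\lambda_0^\pm}(D_\pm^*,\mu)\le\omega_m^\pm+o(\omega_m).$$
Thus $\lambda_0^\pm=O(m\omega_m)$ and $\lambda_0^\pm\mathbb E\Delta^4=o(\omega_m)$. For every unit,
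$$\sum_\pm\varphi_{\lambda_0^\pm}(D_\pm,a)\le(1+\epsilon)\sum_\pm\varphi_{\lambda_0^\pm}(D_\pm^*,\mu)+C_\epsilon(\lambda_0^++\lambda_0^-)\Delta^4.$$
If $\hat g=L$, this is (S5). Otherwise $|\mu|\le|\Delta|$ and the left-hand side is at most $|H|=\sum_\pm\varphi_{\lambda_0^\pm}(D_\pm^*,0)$, so we apply (S5) with $a=0$. Taking expectations,
$$\Gamma^+(\lambda_0^+)+\Gamma^-(\lambda_0^-)\le(1+o(1))\omega_m.\tag{S7}$$

Write $\varphi_\lambda=\int_0^11\{\varphi_\lambda>x\}\,dx$. For each $x$, these events are nested in $\lambda$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore shows that the criterion minimized by $\hat\lambda^\pm$ is uniformly within $O_p(N^{-1/2})=o_p(\omega_m)$ of $\Gamma^\pm$. Hence $\Gamma^\pm(\hat\lambda^\pm)\le\Gamma^\pm(\lambda_0^\pm)+o_p(\omega_m)$ and $\hat\lambda^\pm=O_p(m\omega_m)$.

For the upper limit, condition on $\hat\lambda=\hat\lambda^+$. The inequality of arithmetic and geometric means and (S4) give
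$$\mathbb E\xi+\frac{zs}{\sqrt m}\le\frac{\hat\lambda z^2}m+\mathbb E\Big[\xi+\frac{\xi^2}{4\hat\lambda}\Big]\le(1+\epsilon)\Gamma^+(\lambda_0^+)+o_p(\omega_m).$$
Furthermore, $K\to\infty$, $\sqrt{K/N}=o(m^{-1/2})$, and
$$K^{3/2}M/m\le CK^{3/2}m^{-1/6}\hat\lambda/m=o_p(\omega_m).$$
Since $\mathbb E\xi\ge0$, Lemma S4 shows that
$$\hat\Psi^+\le\mathbb E[H\hat g]+(1+C\epsilon)\Gamma^+(\lambda_0^+)+\epsilon\omega_m$$
with probability at least $\Phi(\epsilon)-o(1)>1/2$. Combine this with the bound for the lower limit and (S7). Letting $\epsilon\to0$ gives $\limsup\ell_P/\omega_m\le1$, which with (b) proves (c). ∎

**Proof of Corollary 1.** In (a), the Cauchy–Schwarz inequality gives $\omega_m^\pm\le z\sqrt{V^\pm/m}$. If $V^\pm>0$, the feasible choice $v=zD_\pm^*/\{R(\chi(\mu))\sqrt{mV^\pm}\}$ gives the matching limit by monotone convergence.

In (b), (2) and (S2) give $\varphi_\lambda(1,\mu)\asymp\min\{1,(\lambda\mu^4)^{-1}\}$. By (S3),
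$$\omega_m\asymp\inf_{\lambda>0}\big[\lambda/m+\mathbb E\min\{1,(\lambda\mu^4)^{-1}\}\big].$$
Here the upper bound uses the same $\lambda$ for both signs, and the lower bound uses the sum of the two values. For large $\lambda$, the expectation has order $\lambda^{-\gamma/4}$, $\lambda^{-1}\log\lambda$ or $\lambda^{-1}$ in the three cases. Minimizing over $\lambda$ gives the result. ∎

## S4 Proof of Theorem 3 (Efficiency Bound at Slower Rates)

Write $\delta=\delta_m$. In this section and the next we use divided differences. For distinct nodes $x_0,\dots,x_q$, the signed measure with mass $1/\prod_{l\ne i}(x_i-x_l)$ at $x_i$ annihilates polynomials of degree less than $q$. For $i\ge q$, it maps $(x-a)^i$ to the complete homogeneous symmetric polynomial of degree $i-q$ in the $x_l-a$.

**Step 1: Upper bound.** Validity follows from (1) and Lemmas 1 and S4. The variables $\xi^\pm=D_\pm B_k(a,0)$ are bounded by $C$. Lemma 1 gives $\mathbb E\xi^\pm\le C\mathbb E|\mu-a|^{2k}=o(m^{-1/2})$. Orthogonality gives $\mathbb E_aB_k(a,0)^2=1/R_k(\chi(a))$, so $\mathbb E(\xi^\pm)^2\le V_k^\pm+C\delta$. Lemma S4 now gives the bound, uniformly over the neighborhood.

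**Step 2: Lower bound.** Choose $\eta\to0$ such that $\eta\ge2\delta$ and $\eta\sqrt m\,\delta^{2k-2}\to\infty$. For each text, let $G_0$ be uniform on the $2k-1$ points $a+\delta j/k$, $|j|\le k-1$. Let $Q_0$ be the latent law with $\mu^*\sim G_0$ and $L^*=\hat g$.

Add the two nodes $0$ and $a+\eta\operatorname{sign}(a)$. Let $\nu$ be the divided difference measure on all $2k+1$ nodes, rescaled so that $\nu(\{0\})=1$. The two added nodes are the extreme ones, so both have positive mass. The masses of the other nodes are $O(1/(\eta\delta^{2k-2}))$. All nodes except $0$ tend to $a$, and the rescaling factor tends to $a^{2k}$. Therefore, uniformly over texts,
$$\int(\mu-a)^i\,d\nu=0\quad(i<2k),\qquad\int(\mu-a)^i\,d\nu\to(-a)^i\quad(2k\le i\le J).$$

Put
$$w=\frac{(1-\epsilon)zD_+}{R_k(\chi(a))\sqrt{mV_k^+}},$$
or $w=0$ if $V_k^+=0$. As $w=O(m^{-1/2})$, the choice of $\eta$ makes $G_0+w\nu$ a probability measure for large $m$. Let $Q_1$ draw $\mu^*$ from it, with $L^*=1-\hat g$ if $\mu^*=0$ and $L^*=\hat g$ otherwise. Then
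$$\Psi(Q_1)=\mathbb E[H\hat g]+(1-\epsilon)z\sqrt{V_k^+/m}.$$

Pattern probabilities under $Q_0$ are within a factor $1+O(\delta)$ of those under $\mathbb E_a$. By (S1), the likelihood ratio $1+\zeta$ of $Q_1$ to $Q_0$ satisfies $\sup|\zeta|=O(m^{-1/2})$ and
$$m\mathbb E_{Q_0}\zeta^2=(1+o(1))\,m\mathbb E[w^2R_k(\chi(a))]\le(1-\epsilon)^2z^2+o(1).$$
Lemmas S1 and S3 give $\limsup Q_0(\hat\Psi^+<\Psi(Q_1))<1/2$. The analogous statement for the lower limit holds under the same $Q_0$. By Lemma S2, both probabilities are below $1/2$ under a single $P\in\mathcal N_m$. For this $P$,
$$\sqrt m\,\ell_P\ge(1-\epsilon)z\Big(\sqrt{V_k^+}+\sqrt{V_k^-}\Big).$$
Let $\epsilon\to0$. ∎

## S5 Proof of Theorem 4 (Number of Coders)

**Step 1: Upper bound.** If $k=0$, use the interval $[-1,1]$. Otherwise, fix smooth functions $F^-\le1\{x>0\}\le F^+$ that equal the indicator for $|x|\ge c/2$. Let $p$ be the polynomial of degree less than $2rk$ that matches the indicator and its first $2k-1$ derivatives at each $a_l$. It is the Hermite interpolant of both $F^-$ and $F^+$. The remainder formula gives, on $[-1,1]$,
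$$|1\{x>0\}-p(x)|\le q(x):=C_0\prod_{l=1}^r(x-a_l)^{2k},\qquad C_0=\max_\pm\frac{\|(F^\pm)^{(2rk)}\|_\infty}{(2rk)!}.$$

Both polynomials have degree at most $2rk\le J$ and uniformly bounded coefficients. Replacing $x^i$ by $A_1\cdots A_i$ gives bounded statistics $\hat p,\hat q$ with conditional means $p(\mu),q(\mu)$. The means of $H\hat p\pm|H|\hat q$ therefore bracket $\Psi$. Their sample averages, moved outward by Chebyshev radii, form a valid interval with $\ell_P\le2\mathbb Eq(\mu)+Cm^{-1/2}$. Finally, $q(\mu)\le C\min_l|\mu-a_l|^{2k}$.

**Step 2: The term $m^{-1/2}$.** Let $P$ have $\mu=a_1$. Define $Q^\pm$ by replacing $(\mu,L)$ with $(0,1\{\pm H>0\})$ with probability $c'/\sqrt m$. The likelihood ratio satisfies $|\zeta|\le Cc'/\sqrt m$. For small $c'>0$ and large $m$, Lemmas S1 and S3 give $\ell_P\ge c'\mathbb E|H|/\sqrt m$.

**Step 3: The term $\delta^{2k}$.** We may assume that $\delta>0$ or $k=0$. Around each $a_l$, place a cluster of $2k+1$ nodes $a_l+\delta j/k$, $|j|\le k$. If $k=0$, use the single node $a_l$. Place one further node in each of the $r+1$ gaps of the sequence $-1,a_1,\dots,a_r,1$. Use $0$ in the gap that contains it, and the midpoint in every other gap.

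There are $2r(k+1)+1$ nodes and $J<2r(k+1)$. The divided difference measure therefore annihilates all polynomials of degree at most $J$. Each gap node has an even number of nodes above it, so its mass is positive. The mass at $0$ is at least one, and the total absolute mass is at most $C\delta^{-2k}$.

Let $G_0$ and $G_1$ be the normalized negative and positive parts of this measure. They have the same first $J$ moments. The measure $G_0$ is supported on the clusters, and $G_1(\{0\})\ge\delta^{2k}/C$.

Let $Q_0$ draw $\mu^*$ from $G_0$, and let $Q^\pm$ draw it from $G_1$. Set $L^*=1\{\mu^*>0\}$ when $\mu^*\ne0$, and $L^*=1\{\pm H>0\}$ when $\mu^*=0$. Pattern probabilities are polynomials of degree at most $J$ in $\mu^*$, so the data have the same law under all three.

By Lemma S1, the events $\{\hat\Psi^+<\Psi(Q^+)\}$ and $\{\hat\Psi^->\Psi(Q^-)\}$ each have probability at most $\alpha$ under $Q_0$. By Lemma S2, both have probability below $1/2$ under some $P\in\mathcal N(\delta)$. Therefore
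$$\ell_P\ge\Psi(Q^+)-\Psi(Q^-)=\mathbb E\big[|H|\,G_1(\{0\})\big]\ge\delta^{2k}\,\mathbb E|H|/C.\qquad∎$$
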